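# Fourier Integral Operators with One Layer of FFTs: The Planar Exponent Is 9/4 under Bounded Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Candès, Demanet and Ying showed that a smooth Fourier integral operator on an $N\times N$ grid can be applied in $O(N^{5/2}\log N)$ operations, by running a few nonuniform FFTs on each of $\sqrt N$ frequency wedges. We determine how far algorithms of this shape can go. A *one-layer scheme* multiplies $\hat f$ by a sparse matrix, performs independent FFTs of arbitrary sizes and dimensions, and multiplies by a second sparse matrix. Let $QN^2$, $RN^2$ and $PN^2$ be the sizes of these three stages.

Consider the phase $x\cdot\xi+r(x)|\xi|$, where the smooth radius $r$ has a nondegenerate critical point. We prove that every accurate one-layer scheme with bounded cancellation obeys $P^2QR\gtrsim N/\log^2N$, and that this trade-off is sharp up to the logarithm. The cancellation hypothesis holds automatically for schemes that tile the kernel. Conversely, at fixed accuracy, every smooth homogeneous phase has a tiling scheme with $P,Q,R=O(N^{1/4})$. The worst-case exponent of the class is therefore exactly $9/4$. It lies strictly between the exponent $5/2$ of the wedge algorithm and the exponent $2$ of the multilevel butterfly algorithm.

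We also treat the original format, in which frequencies are not warped. There, again under bounded cancellation, order $\sqrt N$ transforms are necessary for every phase that is not of the form $\kappa(x)\cdot\xi+\psi(\xi)$.

## 1 Introduction

We study the cost of applying a Fourier integral operator (FIO)
$$
(Lf)(x)=\int_{\mathbb R^2}e(\Phi(x,\xi))\,\hat f(\xi)\,d\xi,\qquad e(t)=e^{2\pi it},
$$
by reduction to ordinary FFTs. Throughout, a *phase* is a real function $\Phi$ that is $C^\infty$ on $[0,1]^2\times(\mathbb R^2\setminus\{0\})$ and positively homogeneous of degree one in $\xi$, with $\Phi(x,0)=0$. The amplitude is one.

The main example comes from averaging over circles of variable radius:
$$
\Phi(x,\xi)=x\cdot\xi+r(x)|\xi|. \tag{1.1}
$$
We call (1.1) a *circle phase*. We call it *curved* if $r$ has a nondegenerate critical point in $(0,1)^2$. The last experiment of Candès, Demanet and Ying [3] uses the radius $r(x)=\frac1{16}(3+\sin4\pi x_1)(3+\sin4\pi x_2)$. That phase is curved, since $(1/8,1/8)$ is a critical point with Hessian $-4\pi^2I$.

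### 1.1 Discretization

We use the grids of [3]. For even $N$, let
$$
X=[0,1)^2\cap N^{-1}\mathbb Z^2,\qquad \Omega=[-N/2,N/2)^2\cap\mathbb Z^2 .
$$
The discrete operator is $Lf=N^{-1}K\hat f$, where $\hat f$ is the unitary discrete Fourier transform and
$$
K(x,\xi)=e(\Phi(x,\xi)),\qquad x\in X,\ \xi\in\Omega .
$$
We regard $\hat f$ as given. A matrix $\tilde K$ is *$\epsilon$-accurate* if every entry of $K-\tilde K$ has modulus at most $\epsilon$.

The wedge algorithm of [3] builds an $\epsilon$-accurate matrix of the form
$$
\tilde K(x,\xi)=\sum_{j=1}^M\alpha_j(x)\,e(\kappa_j(x)\cdot\xi)\,\beta_j(\xi) \tag{1.2}
$$
with $M=O_\epsilon(\sqrt N)$. It applies each term by a nonuniform FFT [7].

### 1.2 One-layer schemes

A nonuniform FFT is an ordinary FFT between two sparse matrices. This suggests a class that contains the wedge algorithm but makes no reference to wedges.

For a finite abelian group $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, let $F_G(g,h)=e(\sum_i g_ih_i/n_i)$ be its Fourier matrix. A *one-layer scheme* is a representation
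$$
\tilde K=\sum_{j=1}^M U_jF_{G_j}V_j,\qquad U_j\in\mathbb C^{X\times G_j},\quad V_j\in\mathbb C^{G_j\times\Omega}. \tag{1.3}
$$
The groups and matrices are arbitrary and may depend on $\Phi$ and $N$ in any way. Writing $\operatorname{nnz}$ for the number of nonzero entries, define the output, input and transform loads by
$$
P=\frac1{N^2}\sum_j\operatorname{nnz}(U_j),\qquad Q=\frac1{N^2}\sum_j\operatorname{nnz}(V_j),\qquad R=\frac1{N^2}\sum_j|G_j| .
$$
The *size* of the scheme is $N^2(P+Q+R)$. A scheme of polynomial size can be applied in $O(N^2(P+Q+R\log N))$ operations.

The lower bounds involve one more quantity. Put
$$
a_j(x)=\sum_g|U_j(x,g)|,\qquad b_j(\xi)=\sum_h|V_j(h,\xi)|,
$$
and define the *cancellation factor*
$$
\Lambda=\frac1{N^2}\Big(\sum_j\|a_j\|_2^2\,\|b_j\|_2^2\Big)^{1/2}. \tag{1.4}
$$
For (1.2) we use the same formula with $a_j=|\alpha_j|$ and $b_j=|\beta_j|$. *Bounded cancellation* means $\Lambda=O(1)$ as $N\to\infty$.

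There are two ways to check this condition. First, $\sum_ja_j(x)b_j(\xi)$ is the sum of the moduli of all the terms that add up to $\tilde K(x,\xi)$. If these sums are bounded, so is $\Lambda$. Second, suppose a scheme partitions the kernel into blocks and treats each by one Fourier matrix with a low-rank correction. Then it can be normalized so that $\Lambda\le1+\epsilon$, whatever its original coefficients (Lemma 1).

### 1.3 A trade-off between the three stages

Our main result is proved in Sections 2 and 3.

**Theorem.** *(i) For each curved circle phase there is $c>0$ such that, for large $N$, every $\frac12$-accurate one-layer scheme obeys*
$$
P^2QR\ \ge\ \frac{c\,N}{\Lambda^8\log^2N}. \tag{1.5}
$$
*In particular, its size is at least $c^{1/4}N^{9/4}/(\Lambda^2\sqrt{\log N})$.*

*(ii) Fix $0<\epsilon\le\frac12$, and let $P_0,Q_0,R_0\ge1$ satisfy $P_0^2Q_0R_0=N$. Every circle phase has an $\epsilon$-accurate one-layer scheme with $\Lambda\le1+\epsilon$ and with loads $O(P_0)$, $O(Q_0)$, $O(R_0)$. If $R_0\le P_0$, the same holds for every phase. In particular, every phase has such a scheme of size $O(N^{9/4})$.*

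We prove two further lower bounds, both for $\frac12$-accurate approximations with bounded cancellation.

- In the format (1.2), order $\sqrt N$ terms are necessary unless $\Phi=\kappa(x)\cdot\xi+\psi(\xi)$, in which case one term suffices (Theorem 1).
- In the format (1.3), if each FFT has $O(N^2)$ points, a curved circle phase needs order $N^{1/3}/\log^{2/3}N$ FFTs (Theorem 3). At fixed accuracy, $O(N^{1/3})$ such FFTs suffice for every phase (Theorem 4).

### 1.4 Outline of the argument

Restrict $x$ to a square of side $\delta$ and $\xi$ to a wedge of angle $\sigma$. In suitable coordinates, the part of the phase that a two-dimensional Fourier transform cannot absorb has size $N\delta^2\sigma^2$. The parabolic scaling of [3] makes this quantity bounded with $\delta=1$. We let it be large and treat it as a third Fourier variable. The loads are then
$$
P\approx\sigma^{-1},\qquad Q\approx\delta^{-2},\qquad R\approx N\delta^2\sigma^2,
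$$
so $P^2QR\approx N$.

The lower bound must exclude every other way of assigning points and frequencies to a grid, including discontinuous and arithmetic ones. Suppose a map $\eta$ sends frequencies to a group $G$. Frequencies with the same image receive the same Fourier column, although the corresponding columns of $K$ are almost orthogonal. Large fibers of $\eta$ are therefore wasteful.

For small fibers we take a fourth moment, which produces the equation $\eta(\xi^1)+\eta(\xi^2)=\eta(\xi^3)+\eta(\xi^4)$. We use only one fact about this equation: three of the frequencies determine the fiber of the fourth. Curvature shows that for most triples, every possible fourth frequency contributes little. The resulting estimate depends on $G$ only through its order, and does not depend on $\eta$.

### 1.5 Significance

The butterfly algorithm [4, 12] applies an FIO with analytic phase in $O(N^2\log N)$ operations at fixed accuracy, using about $\log N$ successive levels. The construction given here is slower than that. Its purpose is to show that the lower bound is sharp.

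One-layer schemes are attractive because their transforms are independent calls to a standard library. For some oscillatory kernels, a partition into low-rank blocks and nonuniform FFT blocks already gives quasi-linear cost; the Hankel transform is an example [2]. Our theorem rules this out for general planar FIOs when cancellation is bounded. No choice of blocks, warps, interpolation kernels or lifting dimension brings the exponent below $9/4$, even for the test phase of [3].

The theorem also identifies a sense in which parabolic wedges are optimal. For a curved circle phase, if $Q$, $R$ and $\Lambda$ are bounded, then (1.5) forces $P\gtrsim\sqrt N/\log N$.

### 1.6 Related work

Yang [19] evaluates kernels with low-rank phases by lifting to a higher-dimensional nonuniform FFT, and asks when this should be preferred to a butterfly factorization. Radio astronomers treat a phase resembling (1.1) by faceting, three-dimensional transforms, $w$-stacking and hybrid methods [5, 6, 15]. Our construction combines these ideas of localization and lifting. It implements nonuniform FFTs by rounding and a low-rank correction, following [1, 17]. On the constructive side, we add the choice of scales and a bound on the grid size that holds for every smooth phase, with no nondegeneracy assumption.

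We know of no earlier lower bound that separates FIOs from Fourier transforms by a power of $N$ in such a model. For $n\times n$ matrices with bounded entries, Morgenstern's bounded-coefficient argument [14] gives at most order $n\log n$. Its bounded-depth versions [16] give powers of $n$, but they apply to the Fourier matrix itself, which here has linear size. Separation-rank bounds such as [8] do not apply for the same reason: the Fourier matrix has full rank.

Several of our tools are classical. Lemma 2 is a correlation argument of the kind used in communication complexity; see [13]. Theorem 1 uses the $TT^*$ argument familiar from Strichartz estimates. Fourth moments for curved frequency sets are standard in restriction theory [20], and integration over confocal ellipses is standard for the light cone [9]. The idea of studying an arbitrary map through its additive quadruples comes from Gowers [10]. The new estimate is Theorem 2.

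### 1.7 Contents

Section 2 proves the lower bounds. Section 3 gives the matching construction, and Section 4 discusses the hypotheses. A lattice-point estimate is proved in the Appendix.

## 2 Analytical Estimates

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Phi$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. In this section $N$ is sufficiently large in terms of $\Phi$.

### 2.1 Background

A *tiling scheme* partitions $X\times\Omega$ into arbitrary product sets $A\times B$, and on each has the form
$$
\tilde K(x,\xi)=F_G(\kappa(x),\eta(\xi))\,T(x,\xi),\qquad \operatorname{rank}T\le q. \tag{2.1}
$$
The group $G$, the maps $\kappa:A\to G$ and $\eta:B\to G$, the matrix $T$ and the integer $q$ may all depend on the tile.

**Lemma 1.** *An $\epsilon$-accurate tiling scheme can be written as a one-layer scheme with $\Lambda\le1+\epsilon$. Each tile contributes at most $q$ terms, each with group $G$, $\operatorname{nnz}(U)\le|A|$ and $\operatorname{nnz}(V)\le|B|$.*

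*Proof.* The singular value decomposition gives $T=\sum_{i\le q}\alpha_i\beta_i^T$ with $\sum_i\|\alpha_i\|^2\|\beta_i\|^2=\|T\|_F^2$. Set $U_i(x,\kappa(x))=\alpha_i(x)$ and $V_i(\eta(\xi),\xi)=\beta_i(\xi)$, with all other entries zero. Since $|T|=|\tilde K|$ on the tile, summing over tiles gives $\Lambda=N^{-2}\|\tilde K\|_F\le1+\epsilon$. $\square$

The same normalization works with $e(\kappa(x)\cdot\xi)$ in place of the factor $F_G$. Thus the wedge decomposition, written as (1.2), has $\Lambda\le1+\epsilon$.

The next lemma reduces lower bounds to estimates for a single term.

**Lemma 2.** *Let $X_0\subset X$ and $\Omega_0\subset\Omega$ satisfy $|X_0||\Omega_0|\ge c_0N^4$. Let $\tilde K$ be $\frac12$-accurate and of the form (1.2) or (1.3). Put $A_j=X_0\cap\operatorname{supp}a_j$ and $B_j=\Omega_0\cap\operatorname{supp}b_j$, and let*
$$
\rho_j=\max_W\Big\|\big(K(x,\xi)\overline{W(x,\xi)}\big)_{x\in A_j,\ \xi\in B_j}\Big\|^2 .
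$$
*In case (1.2), $W(x,\xi)=e(\kappa_j(x)\cdot\xi)$. In case (1.3), $W(x,\xi)=F_{G_j}(\kappa(x),\eta(\xi))$, with $\kappa$ and $\eta$ ranging over all maps into $G_j$. Then*
$$
\sum_j\rho_j\ \ge\ \frac{c_0^2N^4}{4\Lambda^2}.
$$

*Proof.* Let $T_j$ be the $j$th term of $\tilde K$. We claim that
$$
\Big|\sum_{X_0\times\Omega_0}K\,\overline{T_j}\Big|\le\|a_j\|\,\|b_j\|\,\rho_j^{1/2}. \tag{2.2}
$$
In case (1.2), this is the definition of the operator norm.

In case (1.3), for each $x\in A_j$ choose $\kappa(x)=g$ with probability $|U_j(x,g)|/a_j(x)$, and set $\alpha(x)=a_j(x)U_j(x,g)/|U_j(x,g)|$. Independently, choose $\eta(\xi)$ and $\beta(\xi)$ from $V_j$ in the same way. Then $|\alpha|=a_j$, $|\beta|=b_j$, and
$$
T_j(x,\xi)=\mathbb E\big[\alpha(x)F_{G_j}(\kappa(x),\eta(\xi))\beta(\xi)\big]\qquad\text{on }A_j\times B_j .
$$
On the rest of $X_0\times\Omega_0$, $T_j$ vanishes. Every realization obeys the bound (2.2), so the mean does too.

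Accuracy gives $\operatorname{Re}(K\overline{\tilde K})\ge\frac12$ at every entry. By (2.2) and Cauchy–Schwarz,
$$
\tfrac12c_0N^4\le\sum_j\|a_j\|\,\|b_j\|\,\rho_j^{1/2}\le\Lambda N^2\Big(\sum_j\rho_j\Big)^{1/2}.\qquad\square
$$

The proof needs $\operatorname{Re}(K\overline{\tilde K})\ge\frac12$ only on average over $X_0\times\Omega_0$. This also follows from $\|K-\tilde K\|_F\le\frac12\sqrt{c_0}\,N^2$. All our lower bounds therefore remain valid if entrywise accuracy is replaced by a sufficiently small constant error, either in relative Frobenius norm or in the operator norm of $L$.

### 2.2 Schemes that do not warp the frequencies

**Theorem 1.** *Suppose the phase $\Phi$ is not of the form $\kappa(x)\cdot\xi+\psi(\xi)$. Then every $\frac12$-accurate representation (1.2), with arbitrary functions $\alpha_j$, $\beta_j$ and $\kappa_j:X\to\mathbb R^2$, has*
$$
M\gtrsim\sqrt N/\Lambda^2 .
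$$

*Proof.* Suppose first that $\nabla_\xi^2\partial_{x_i}\Phi$ vanishes identically for $i=1,2$. Then $\Phi(x,\cdot)-\Phi(0,\cdot)$ is affine on the connected set $\mathbb R^2\setminus\{0\}$. By homogeneity it is linear, which is the excluded case.

So one of these symmetric matrices is nonzero at some point. It annihilates $\xi$ by homogeneity. It therefore has rank one, and so has a nonzero diagonal entry. After relabeling coordinates and rescaling $\xi$, we obtain closed squares $D\subset(0,1)^2$ and $D'\subset(-\frac12,\frac12)^2\setminus\{0\}$ such that $\partial_{x_1}\partial_{\xi_1}^2\Phi$ does not vanish on $D\times D'$. Take $X_0=X\cap D$ and $\Omega_0=\mathbb Z^2\cap ND'$.

Given any map $\kappa$, let $H(x,\xi)=e(\Phi(x,\xi)-\kappa(x)\cdot\xi)$ on $X_0\times\Omega_0$. Split $H$ into at most $N^2$ blocks by fixing $x_2$ and $\xi_2$. In one block, consider two rows with $|x_1-x_1'|=n/N$, where $1\le n\le N$. Their inner product is a sum $\sum_{\xi_1}e(\varphi(\xi_1))$ over an interval of length at most $N$. The terms involving $\kappa$ are linear in $\xi_1$, so $|\varphi''|\asymp n/N^2$, independently of $\kappa$.

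Van der Corput's test [11, Theorem 2.2] bounds such a sum by $O(N\lambda^{1/2}+\lambda^{-1/2})$ when $|\varphi''|\asymp\lambda$. Here this is $O(Nn^{-1/2})$. The Gram matrix of the block therefore has absolute row sums
$$
\lesssim N+\sum_{n\le N}Nn^{-1/2}\lesssim N^{3/2}.
$$
So each block has squared norm $\lesssim N^{3/2}$. Adding the squared norms of the blocks gives $\|H\|^2\lesssim N^{7/2}$. Lemma 2 now yields $MN^{7/2}\gtrsim N^4/\Lambda^2$. $\square$

### 2.3 Correlation with an arbitrary Fourier matrix

For the rest of Section 2, $\Phi$ is a curved circle phase. Choose a closed disc in $(0,1)^2$, centered at the critical point, on which $|\nabla r|\le\frac12$ and $\det\nabla^2r\ne0$. Let $w\ge0$ be smooth, supported inside this disc, and equal to one near its center. Put
$$
X_0=\{x\in X:w(x)=1\},\qquad \Omega_0=\{\xi\in\mathbb Z^2:N/16\le|\xi|\le N/8\}.
$$
Then $|X_0||\Omega_0|\gtrsim N^4$. Define
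$$
I(p,\tau)=\frac1{N^2}\sum_{x\in X}w(x)\,e(x\cdot p+r(x)\tau).
$$

**Lemma 3.** *For $|p|,|\tau|\le N/2$ we have $|I(p,\tau)|\lesssim(1+|p|+|\tau|)^{-1}$. If in addition $|\tau|\le|p|$, then $|I(p,\tau)|\lesssim(1+|p|)^{-3}$.*

*Proof.* Let $J(p,\tau)=\int w(x)\,e(x\cdot p+r(x)\tau)\,dx$. The Fourier transform of a smooth compactly supported density on a surface in $\mathbb R^3$ with nonzero Gaussian curvature is $O(|\zeta|^{-1})$ at frequency $\zeta$ [18, Chapter VIII, §3]. Applied to the graph of $r$, this gives $|J|\lesssim(1+|p|+|\tau|)^{-1}$.

If $|\tau|\le|p|$, the gradient of $x\cdot p+r(x)\tau$ has length at least $|p|/2$ on the disc, and its higher derivatives are $O(|p|)$. Three integrations by parts give $|J|\lesssim(1+|p|)^{-3}$.

Poisson summation gives $I(p,\tau)=\sum_{k\in\mathbb Z^2}J(p+Nk,\tau)$. For $k\ne0$ we have $|p+Nk|\ge N|k|/2\ge|\tau|$. These terms contribute $O(N^{-3})$ in total, which both bounds absorb. $\square$

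Let $z$ be a vector supported in $\Omega_0$. Since $\big||\xi|-|\xi'|\big|\le|\xi-\xi'|$, the second bound of Lemma 3 and Schur's test give
$$
\sum_{x\in X_0}|(Kz)(x)|^2\le N^2\sum_{\xi,\xi'}z(\xi)\overline{z(\xi')}\,I(\xi-\xi',|\xi|-|\xi'|)\lesssim N^2\|z\|^2. \tag{2.3}
$$

The curvature of the light cone enters through the quantity
$$
\Delta(\xi^1,\xi^2,\xi^3)=|\xi^1|+|\xi^2|-|\xi^3|-|\xi^1+\xi^2-\xi^3| .
$$

**Lemma 4.** *For every $\xi^3\in\Omega_0$,*
$$
\sum_{\xi^1,\xi^2\in\Omega_0}\frac1{1+|\Delta(\xi^1,\xi^2,\xi^3)|}\lesssim N^3\log^2N .
$$

The proof is in the Appendix. We can now prove the central estimate.

**Theorem 2.** *Let $\Phi$ be a curved circle phase, and let $A\subset X_0$ and $B\subset\Omega_0$. Let $G$ be any finite abelian group, and let $\kappa:A\to G$ and $\eta:B\to G$ be any maps. Then the $A\times B$ matrix $H(x,\xi)=K(x,\xi)\overline{F_G(\kappa(x),\eta(\xi))}$ obeys*
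$$
\|H\|^6\lesssim|A|\,|G|\,N^7\log^2N. \tag{2.4}
$$

*Proof.* We may assume that $A$ and $B$ are nonempty. Let $z$ be a unit vector on $B$, and let $z_h$ be its restriction to the fiber $\eta^{-1}(h)$. For a threshold $\lambda>0$ to be chosen, write $z=z'+z''$, where $z'$ is the sum of those $z_h$ with $\|z_h\|>\lambda$.

*Heavy fibers.* On a single fiber, the factor $F_G(\kappa(x),h)$ has modulus one and does not depend on $\xi$. So (2.3) gives $\|Hz_h\|\lesssim N\|z_h\|$. Hence
$$
\|Hz'\|\lesssim N\sum_{h:\,\|z_h\|>\lambda}\|z_h\|\le\frac N\lambda\sum_h\|z_h\|^2=\frac N\lambda. \tag{2.5}
$$

*Light fibers.* For $x\in X$ and $g\in G$, put
$$
u(x,g)=\sum_{\xi\in B}z''(\xi)K(x,\xi)\overline{F_G(g,\eta(\xi))}.
$$
Then $(Hz'')(x)=u(x,\kappa(x))$, and Cauchy–Schwarz gives
$$
\|Hz''\|^4\le|A|\sum_{x\in A}|u(x,\kappa(x))|^4\le|A|\sum_{x\in X}\sum_{g\in G}w(x)|u(x,g)|^4. \tag{2.6}
$$
Let $\mathcal Q$ be the set of $(\xi^1,\dots,\xi^4)\in B^4$ with $\eta(\xi^1)+\eta(\xi^2)=\eta(\xi^3)+\eta(\xi^4)$. For such a quadruple write $\zeta_i=z''(\xi^i)$ and
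$$
p=\xi^1+\xi^2-\xi^3-\xi^4,\qquad \tau=|\xi^1|+|\xi^2|-|\xi^3|-|\xi^4| .
$$
By orthogonality of characters,
$$
\sum_{x,g}w(x)|u(x,g)|^4=|G|N^2\sum_{\mathcal Q}\zeta_1\zeta_2\overline{\zeta_3\zeta_4}\,I(p,\tau)\le|G|N^2\sum_{\mathcal Q}|\zeta_3|^2|\zeta_4|^2\,|I(p,\tau)|. \tag{2.7}
$$
The inequality uses $2|\zeta_1\zeta_2\zeta_3\zeta_4|\le|\zeta_1\zeta_2|^2+|\zeta_3\zeta_4|^2$. The two resulting sums are equal, because exchanging $(\xi^1,\xi^2)$ with $(\xi^3,\xi^4)$ preserves both $\mathcal Q$ and $|I|$.

We have $|p|,|\tau|\le N/2$. The triangle inequality gives
$$
|\tau-\Delta(\xi^1,\xi^2,\xi^3)|=\big||\xi^1+\xi^2-\xi^3|-|\xi^4|\big|\le|p| .
$$
So Lemma 3 yields a bound that does not involve $\xi^4$:
$$
|I(p,\tau)|\lesssim\frac1{1+|\Delta(\xi^1,\xi^2,\xi^3)|}.
$$

We now evaluate the last sum in (2.7) in three steps. For fixed $\xi^1,\xi^2,\xi^3$, the point $\xi^4$ ranges over one fiber, so the sum of $|\zeta_4|^2$ is at most $\lambda^2$. The sum over $\xi^1,\xi^2$ is then bounded by Lemma 4. Finally, the sum of $|\zeta_3|^2$ is at most one. Together with (2.6), this gives
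$$
\|Hz''\|^4\lesssim\lambda^2Y,\qquad Y=|A|\,|G|\,N^5\log^2N. \tag{2.8}
$$

By (2.5) and (2.8), $\|Hz\|\lesssim N/\lambda+\lambda^{1/2}Y^{1/4}$. The choice $\lambda^6=N^4/Y$ makes both terms equal to $(N^2Y)^{1/6}$, which proves (2.4). $\square$

### 2.4 The lower bound for one-layer schemes

**Theorem 3.** *For a curved circle phase, every $\frac12$-accurate one-layer scheme obeys*
$$
P^2QR\gtrsim\frac{N}{\Lambda^8\log^2N}\qquad\text{and}\qquad\sum_{j=1}^M|G_j|^{1/3}\gtrsim\frac{N}{\Lambda^2\log^{2/3}N}. \tag{2.9}
$$

*Proof.* Use the notation of Lemma 2. Theorem 2 gives
$$
\rho_j^3\lesssim|A_j|\,|G_j|\,N^7\log^2N. \tag{2.10}
$$
The Frobenius norm gives $\rho_j\le|A_j||B_j|$. Multiplying the two bounds and taking fourth roots,
$$
\rho_j\lesssim N^{7/4}(\log N)^{1/2}\,|A_j|^{1/2}|B_j|^{1/4}|G_j|^{1/4}.
$$
Now $|A_j|\le\operatorname{nnz}(U_j)$ and $|B_j|\le\operatorname{nnz}(V_j)$. Lemma 2 and Hölder's inequality give
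$$
\frac{N^4}{\Lambda^2}\lesssim\sum_j\rho_j\lesssim N^{15/4}(\log N)^{1/2}(P^2QR)^{1/4},
$$
which is the first inequality.

For the second, insert $|A_j|\le N^2$ in (2.10) to get $\rho_j\lesssim N^3(\log N)^{2/3}|G_j|^{1/3}$, and apply Lemma 2 again. $\square$

Since $(P+Q+R)^4\ge P^2QR$, part (i) of the theorem in Section 1.3 follows. By Lemma 1, for tiling schemes both inequalities hold with $\Lambda$ omitted, each tile being charged $q|A|$, $q|B|$ and $q$ copies of $G$.

## 3 Algorithm

The following theorem contains part (ii) of the theorem in Section 1.3.

**Theorem 4.** *Let $P_0,Q_0,R_0\ge1$ satisfy $P_0^2Q_0R_0=N$. Assume either that $R_0\le P_0$ or that $\Phi$ is a circle phase. For $0<\epsilon\le\frac12$ there is an $\epsilon$-accurate tiling scheme with $\Lambda\le1+\epsilon$ and*
$$
P\lesssim qP_0,\quad Q\lesssim qQ_0,\quad R\lesssim qR_0,\quad M\lesssim qP_0Q_0,\quad |G_j|\lesssim\frac{N^2R_0}{P_0Q_0}.
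$$
*Here $q$ depends only on $\Phi$ and $\epsilon$, and $q\le C_{\Phi,\gamma}\,\epsilon^{-\gamma}$ for every $\gamma>0$.*

The proof occupies Sections 3.1–3.3. Set $\sigma=1/\lceil P_0\rceil$ and $\delta=1/\lceil\sqrt{Q_0}\rceil$. Then
$$
R_0/16\le N\delta^2\sigma^2\le R_0,\qquad N\delta^2\sigma^3\le R_0/P_0. \tag{3.1}
$$

### 3.1 Preprocessing step: the phase on a tile

Divide $\Omega\setminus\{0\}$ into four sectors around the coordinate half-axes. They are treated alike, so consider the sector where $0<\xi_1\le N/2$ and $|\xi_2|\le\xi_1$. There we write
$$
\Phi(x,\xi)=\xi_1\,\phi(x,s),\qquad s=\xi_2/\xi_1\in[-1,1],
$$
with $\phi$ smooth. Cut $[-1,1]$ into intervals of length $\sigma$, and cut $[0,1)^2$ into squares of side $\delta$. Over the four sectors this gives $8\sigma^{-1}\delta^{-2}$ tiles.

On one tile, write $x=x_0+y$ with $y\in[0,\delta]^2$, and $s=s_0+t$ with $t\in[0,\sigma]$. The frequency $\xi=0$ is added to any one wedge, with $t=0$. Below, "bounded" means bounded uniformly in $N$, $\delta$, $\sigma$ and the tile.

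*General phases, with $R_0\le P_0$.* Taylor's formula in $y$ gives
$$
\phi(x,s)-\phi(x_0,s)=y_1\psi_1(t)+y_2\psi_2(t)+\delta^2E(y,t),\qquad \psi_i(t)=\partial_{x_i}\phi(x_0,s_0+t).
$$
The functions $\psi_i$ and $E$ are bounded, as is each of their $t$-derivatives. Expand them in $t$:
$$
\psi_i(t)=\sum_{k=0}^2c_{ik}t^k+\sigma^3\tilde\psi_i(t),\qquad E(y,t)=\sum_{k=0}^2E_k(y)t^k+\sigma^3\tilde E(y,t).
$$
The $2\times3$ matrix $c=(c_{ik})$ is bounded, and so are the vectors
$$
u(x)=\Big(\frac{y_1}\delta,\frac{y_2}\delta,E_0,E_1,E_2\Big),\qquad v(\xi)=\frac{\xi_1}N\Big(1,\frac t\sigma,\frac{t^2}{\sigma^2},\tilde\psi_1,\tilde\psi_2\Big).
$$
Substitution gives the identity
$$
\Phi(x,\xi)=\Phi(x_0,\xi)+u(x)^T\Gamma v(\xi)+Z(x,\xi), \tag{3.2}
$$
where $Z=\xi_1\delta^2\sigma^3\tilde E(y,t)$ and
$$
\Gamma=N\operatorname{diag}(\delta,\delta,\delta^2,\delta^2,\delta^2)\begin{pmatrix}c&I_2\\ I_3&0\end{pmatrix}\operatorname{diag}(1,\sigma,\sigma^2,\sigma^3,\sigma^3).
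$$

Both diagonal matrices have nonincreasing entries. Hence every $k\times k$ minor of $\Gamma$ has modulus $\lesssim d_1\cdots d_k$, where
$$
(d_1,\dots,d_5)=(N\delta,\ N\delta\sigma,\ N\delta^2\sigma^2,\ N\delta^2\sigma^3,\ N\delta^2\sigma^3).
$$
By (3.1), $d_1\ge d_2\ge d_3\ge\frac1{16}$ and $d_4=d_5\le1$. So every minor, including the empty minor $1$, has modulus $\lesssim d_1d_2d_3$. By the Cauchy–Binet formula, $\det(I+\Gamma^T\Gamma)$ is the sum of the squares of all these minors. Therefore
$$
\det(I+\Gamma^T\Gamma)^{1/2}\lesssim N^3\delta^4\sigma^3. \tag{3.3}
$$

*Circle phases, with no restriction on $R_0$.* Here $\phi(x,s)=x_1+x_2s+r(x)\omega(s)$ with $\omega(s)=\sqrt{1+s^2}$. Write
$$
r(x)-r(x_0)=y\cdot\nabla r(x_0)+\delta^2\tilde r(y),\qquad \omega(s)=\omega(s_0)+\omega'(s_0)t+\sigma^2\tilde\omega(t),
$$
with $\tilde r$ and $\tilde\omega$ bounded. Then (3.2) holds with $Z=0$ and
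$$
u=\Big(\frac{y_1}\delta,\frac{y_2}\delta,\tilde r\Big),\qquad v=\frac{\xi_1}N\Big(1,\frac t\sigma,\tilde\omega\Big),\qquad \Gamma=N\operatorname{diag}(\delta,\delta,\delta^2)\,\Gamma_0\operatorname{diag}(1,\sigma,\sigma^2),
$$
for a bounded $3\times3$ matrix $\Gamma_0$. Only $d_1,d_2,d_3$ occur, so (3.3) holds again.

### 3.2 Preprocessing step: rounding and separation

Let $\mu_i$ be the singular values of $\Gamma$. After orthogonal changes of coordinates, $u^T\Gamma v=\sum_i\mu_iu_i'(x)v_i'(\xi)$, with $u_i'$ and $v_i'$ bounded.

Let $n_i$ be the least power of two that is at least $\max(1,\mu_i)$, and put $G=\prod_i\mathbb Z_{n_i}$. By (3.3),
$$
|G|\le2^5\prod_i(1+\mu_i^2)^{1/2}\lesssim N^3\delta^4\sigma^3\asymp\frac{N^2R_0}{P_0Q_0}. \tag{3.4}
$$
Let $\kappa_i(x)$ be an integer nearest to $\mu_iu_i'(x)$, and let $\eta_i(\xi)$ be an integer nearest to $n_iv_i'(\xi)$. Then
$$
\mu_iu_i'v_i'=\frac{\kappa_i\eta_i}{n_i}+(\mu_iu_i'-\kappa_i)\,v_i'+\frac{\kappa_i}{n_i}\,(n_iv_i'-\eta_i).
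$$
Each of the last two terms is a bounded function of $x$ times a bounded function of $\xi$. Let $Z'$ be the sum of these terms over $i$; it contains at most ten such products. Reducing $\kappa_i$ and $\eta_i$ modulo $n_i$, we obtain
$$
K(x,\xi)=F_G(\kappa(x),\eta(\xi))\;e(\Phi(x_0,\xi))\;e(Z'(x,\xi))\;e(Z(x,\xi)). \tag{3.5}
$$

The second factor has rank one. We approximate each of the last two to within $\epsilon/3$.

- Since $Z'$ is bounded, we may truncate the exponential series of $e(Z')$ at degree $O(\log(1/\epsilon))$. The result has rank $O(\log^{10}(1/\epsilon))$.

- For $e(Z)$, use the integral form of the remainder:
$$
Z=N\delta^2\sigma^3\cdot\frac{\xi_1}N\Big(\frac t\sigma\Big)^3\cdot\frac12\int_0^1(1-\theta)^2\,(\partial_t^3E)(y,\theta t)\,d\theta .
$$
Here $N\delta^2\sigma^3\le1$. So for fixed $x$, the function $e(Z)$ of $(\xi_1/N,t/\sigma)\in[0,1]^2$ has bounded derivatives of each order. By Jackson's theorem, polynomials of degree $n$ in these two variables approximate it to within $O_k(n^{-k})$, for every $k$. Their coefficients depend only on $x$, so the approximation has rank $O(n^2)$. Thus rank $O_\gamma(\epsilon^{-\gamma})$ suffices, for every $\gamma>0$.

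The rank of an entrywise product is at most the product of the ranks. Hence (3.5) has an $\epsilon$-accurate approximation of the form (2.1), with $q\le C_{\Phi,\gamma}\,\epsilon^{-\gamma}$ for every $\gamma>0$. Lemma 1 supplies weights $\alpha_i,\beta_i$, $i\le q$, for which $\Lambda\le1+\epsilon$.

### 3.3 Evaluation step

For each tile $A\times B$ and each $i\le q$:

1. Form the array $h\mapsto\sum_{\xi\in B:\ \eta(\xi)=h}\beta_i(\xi)\hat f(\xi)$ on $G$.
2. Apply $F_G$ to it by an FFT.
3. For each $x\in A$, multiply the entry at $\kappa(x)$ by $\alpha_i(x)/N$ and add it to the output at $x$.

Each $x$ belongs to $8/\sigma$ tiles, and each $\xi$ belongs to $\delta^{-2}$ tiles. Therefore
$$
P\le8q\sigma^{-1},\qquad Q\le q\delta^{-2},\qquad M\le8q\sigma^{-1}\delta^{-2}.
$$
By (3.4) and (3.1), $R\lesssim qN\delta^2\sigma^2\le qR_0$. This completes the proof of Theorem 4. $\square$

### 3.4 Comparison

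Table 1 lists four instances of Theorem 4. The first uses parabolic wedges as in [3], with each FFT grid fitted to its wedge. The third uses wedges of angle about $N^{-1/4}$ and squares of side about $N^{-1/8}$. After preprocessing, it applies the operator in $O_\epsilon(N^{9/4}\log N)$ operations.

| | $(P,Q,R)$ | FFTs | Points per FFT | Size | Phases |
|---|---|---|---|---|---|
| Parabolic wedges | $(N^{1/2},1,1)$ | $N^{1/2}$ | $N^{3/2}$ | $N^{5/2}$ | all |
| Wider wedges | $(N^{1/3},1,N^{1/3})$ | $N^{1/3}$ | $N^2$ | $N^{7/3}$ | all |
| Balanced tiles | $(N^{1/4},N^{1/4},N^{1/4})$ | $N^{1/2}$ | $N^{7/4}$ | $N^{9/4}$ | all |
| Lifting alone | $(1,1,N)$ | $1$ | $N^3$ | $N^3$ | circle |

*Table 1: Upper bounds at fixed accuracy, with constant factors omitted.*

Up to the logarithmic factors, every row attains the first inequality in (2.9), and every row with $Q=1$ attains the second.

## 4 Discussion

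### 4.1 About cancellation

We have removed the dependence on $\Lambda$ for tiling schemes, but not for general overlapping schemes. When all groups are trivial, (1.3) is an arbitrary linear circuit of depth two. A version of Theorem 3 without $\Lambda$ would therefore give an $n^{9/8-o(1)}$ depth-two lower bound, with unrestricted coefficients, for approximating an explicit $n\times n$ matrix. See [13] for the difficulties surrounding such bounds.

The theorem does tolerate polynomial cancellation. If $\Lambda\le N^\theta$, the size is at least $N^{9/4-2\theta-o(1)}$. This excludes quasi-linear size for every fixed $\theta<1/8$. For bounded $\Lambda$, a factor $\sqrt{\log N}$ remains between our upper and lower bounds on the size.

### 4.2 Other phases

Theorem 3 needs some curvature hypothesis. If $r$ is affine and nonconstant, then
$$
\Phi(x,\xi)=x\cdot(\xi+|\xi|\nabla r)+r(0)|\xi| ,
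$$
and one planar nonuniform FFT with warped frequencies applies the operator. Theorem 1 still requires order $\sqrt N/\Lambda^2$ terms for this phase in the format (1.2). Warping the frequencies can thus save the entire factor $\sqrt N$.

We have proved the exponent $9/4$ for curved circle phases, and hence for the worst case over all phases. We have not determined the exponent of each individual phase. For a general phase, the sums that replace $I(p,\tau)$ can have degenerate stationary points, and the uniform decay in Lemma 3 can fail.

## Appendix A. Lattice Points Near Ellipses

We prove Lemma 4. Fix $\xi^3\in\Omega_0$. When $\xi^1$ and $\xi^2$ move within the unit squares centered at them, $\Delta$ changes by less than $3$. It therefore suffices to bound the integral of $(1+|\Delta|)^{-1}$ over real $\xi^1,\xi^2$ with $|\xi^1|,|\xi^2|\le N/4$.

Use $\xi^1$ and $S=\xi^1+\xi^2$ as variables, so that $|S|\le N/2$. Put
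$$
s=|\xi^1|+|S-\xi^1|-|S|,\qquad m=|\xi^3|+|S-\xi^3|-|S| .
$$
Then $\Delta=s-m$, and $0\le s,m\le N$.

For fixed $S$, the sublevel sets of $s$ in the $\xi^1$-plane are ellipses with foci $0$ and $S$. Their area is
$$
\mathcal A(s)=\frac\pi4(|S|+s)\sqrt{s(2|S|+s)} .
$$
Differentiation gives $\mathcal A'(s)\le\frac\pi2(|S|+s)^{3/2}s^{-1/2}$. Hence
$$
\int\frac{d\xi^1}{1+|\Delta|}\lesssim N^{3/2}\int_0^N\frac{ds}{\sqrt s\,(1+|s-m|)}\lesssim\frac{N^{3/2}\log N}{\sqrt{1+m}}. \tag{A.1}
$$
To verify the last step, note that the integral in $s$ is $O(1)$ if $m\le1$. If $m>1$, the range $s\le m/2$ contributes $O(m^{-1/2})$, and the rest contributes $O(m^{-1/2}\log N)$.

Let $d$ be the distance from $S$ to the line $\mathbb R\xi^3$. Write $a=\xi^3$ and $b=S-\xi^3$. Then
$$
|a|^2d^2=|a|^2|b|^2-(a\cdot b)^2\le2|a||b|\,(|a||b|-a\cdot b)=|a||b|\,(|a|+|b|+|S|)\,m .
$$
Since $|a|\asymp N$ and $|b|,|S|\le N$, this gives $m\gtrsim d^2/N$. So $\sqrt{1+m}\gtrsim(1+d)/\sqrt N$, and the right side of (A.1) is $\lesssim N^2\log N/(1+d)$.

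Finally, the integral of $(1+d)^{-1}$ over $|S|\le N/2$ is $O(N\log N)$. The total is $O(N^3\log^2N)$. $\square$

## References

[1] C. Anderson and M. D. Dahleh, Rapid computation of the discrete Fourier transform, *SIAM J. Sci. Comput.* 17 (1996).

[2] P. G. Beckman and M. O'Neil, A nonuniform fast Hankel transform, arXiv:2411.09583.

[3] E. Candès, L. Demanet and L. Ying, Fast computation of Fourier integral operators, *SIAM J. Sci. Comput.* 29 (2007); arXiv:math/0610051.

[4] E. Candès, L. Demanet and L. Ying, A fast butterfly algorithm for the computation of Fourier integral operators, *Multiscale Model. Simul.* 7 (2009); arXiv:0809.0719.

[5] T. J. Cornwell and R. A. Perley, Radio-interferometric imaging of very large fields, *Astron. Astrophys.* 261 (1992).

[6] T. J. Cornwell, M. A. Voronkov and B. Humphreys, Wide field imaging for the Square Kilometre Array, arXiv:1207.5861.

[7] A. Dutt and V. Rokhlin, Fast Fourier transforms for nonequispaced data, *SIAM J. Sci. Comput.* 14 (1993).

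[8] B. Engquist and H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, *Comm. Pure Appl. Math.* 71 (2018).

[9] D. Foschi and S. Klainerman, Bilinear space-time estimates for homogeneous wave equations, *Ann. Sci. École Norm. Sup.* 33 (2000).

[10] W. T. Gowers, A new proof of Szemerédi's theorem for arithmetic progressions of length four, *Geom. Funct. Anal.* 8 (1998).

[11] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[12] Y. Li, H. Yang and L. Ying, A multiscale butterfly algorithm for multidimensional Fourier integral operators, arXiv:1411.7418.

[13] S. V. Lokam, Complexity lower bounds using linear algebra, *Found. Trends Theor. Comput. Sci.* 4 (2009).

[14] J. Morgenstern, Note on a lower bound of the linear complexity of the fast Fourier transform, *J. ACM* 20 (1973).

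[15] A. R. Offringa et al., WSClean: an implementation of a fast, generic wide-field imager for radio astronomy, arXiv:1407.1943.

[16] P. Pudlák, A note on the use of determinant for proving lower bounds on the size of linear circuits, *Inform. Process. Lett.* 74 (2000).

[17] D. Ruiz-Antolín and A. Townsend, A nonuniform fast Fourier transform based on low rank approximation, arXiv:1701.04492.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[19] H. Yang, A unified framework for oscillatory integral transforms: when to use NUFFT or butterfly factorization?, arXiv:1803.04128.

[20] A. Zygmund, On Fourier coefficients and transforms of functions of two variables, *Studia Math.* 50 (1974).
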